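\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cP}{\mathcal P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\ind}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\def\hat{\widehat}
\allowdisplaybreaks

\title{Beyond the Derivative Rate: Local Treatment Effects\\ with a Predictable Compliance Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The local instrumental variable (LIV) curve is identified as a ratio of derivatives, and estimating those derivatives gives the slow rate $n^{-s/(2s+3)}$ for an $s$-smooth curve. We show that this rate can be beaten when covariates or outcomes carry enough information about the latent compliance threshold. Suppose that a covariate score with a sufficiently spread distribution predicts the thresholds of compliers to within $r$, and that their potential outcomes lie within $\sigma$ of $s$-smooth functions of the threshold, with $s\ge1$. We assume bounded outcomes, a known instrument density, and instrument and threshold densities bounded above and below. We then determine the pointwise minimax risk, up to constants, for all $n$, $r$ and $\sigma$. The effective sample size is $n/(\sigma^2r)$ as long as $\sigma^2r\ge n^{-1/(2s+2)}$. With noisy outcomes, the ordinary regression rate is reached once $r\le n^{-2/(2s+1)}$. With $\sigma=0$ and no useful covariates the rate is $n^{-s/(s+2)}$, which is faster than root-$n$ for $s>2$, while all estimators linear in the outcomes stay at the derivative rate. The optimal estimator uses $r$ and $\sigma$ and has a doubly robust version. We also construct a finite-sample confidence interval that uses neither, is valid whether or not thresholds are predictable, and has optimal length for every $(r,\sigma)$ up to logarithms. For nondegenerate binary outcomes and two-sided noncompliance, we characterize the shortest honest interval at each individual first stage, up to a factor $\sqrt{\log n}$. Finally, we find the minimax rate for the effect in the maximal complier class, which can be harder to estimate than the curve.
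\end{abstract}

\section{Introduction}

An instrumental variable (IV) allows a treatment effect to be learned despite unmeasured confounding, at least for units whose treatment the instrument can change \citep{imbens1994}. If the instrument is continuous and acts monotonically, each such unit has a latent threshold at which it switches to treatment \citep{vytlacil2002}. The average effect as a function of that threshold is the local IV (LIV) curve \citep{heckman1999,heckman2005}. It shows how the benefit of treatment varies with reluctance to take it.

\citet{kennedy2019} estimate parametric projections of this curve at the root-$n$ rate. \citet{zeng2025} estimate the curve itself. They write it as the ratio of the derivatives of two dose-response curves and estimate each derivative in a doubly robust way. For $(s+1)$-smooth dose-response curves their oracle rate is $n^{-s/(2s+3)}$, the optimal rate for a regression derivative \citep{stone1980}. If thresholds were observed, the rate would be $n^{-s/(2s+1)}$. The same authors study the effect in the maximal complier class \citep[see also][]{frolich2007} and find it to be the easier of the two targets. Other recent work on continuous instruments concerns averaged effects \citep{rakshit2024,chernozhukov2026} or bounds \citep{tan2026}.

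The reduction to dose-response curves uses monotonicity and the exclusion restriction only for identification. We ask whether it throws information away, and what determines how informative a continuous instrument is. The answer involves two quantities besides instrument strength. One is the accuracy $r$ with which covariates predict the threshold. The other is the variation $\sigma$ left in the potential outcomes once the unobserved threshold is held fixed.

First, we find the minimax risk for the LIV curve at an interior point, up to constants, as a function of $(n,\sigma,r)$. The result is for smoothness $s\ge1$, bounded outcomes and a known instrument density, under the conditions of Section~\ref{sec:prelim}. Good prediction of the threshold removes the ill-posedness entirely. Outcome variation explained by the threshold can also be largely removed, although the threshold is never seen, and this requires an estimator that is nonlinear in the outcomes. We extend the estimator to estimated nuisance functions and to a mildly confounded instrument. For fixed positive $\sigma$ and $r$, the gain is a factor of order $1/(\sigma^2r)$ in sample size. The exponent changes when either quantity is zero or decreases polynomially with $n$.

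Second, we show that much of the gain is available without assuming that thresholds are predictable. We give a confidence interval that is valid for every smooth LIV curve in our model and becomes shorter by itself when $\sigma$ or $r$ is small. Up to logarithms no honest interval does better, and the limit of such adaptation is $n^{-s/(2s+2)}$. For nondegenerate binary outcomes with two-sided noncompliance, we also give a formula for the shortest honest interval at an arbitrary first stage, exact up to $\sqrt{\log n}$. Third, we find the minimax rate for the maximal complier effect. It improves with $r$ but not with $\sigma$, so the order of difficulty of the two targets can be reversed.

Several earlier ideas enter. \citet{kennedy2020} call a binary instrument \emph{sharp} if covariates predict compliance, and show that sharpness helps to classify compliers and to bound subgroup effects. Our $r$ is a continuous analogue. \citet{coussens2021} use predicted compliance to lower the variance of root-$n$ estimators. \citet{chetverikov2017} show that monotonicity restrictions weaken ill-posedness in additive nonparametric IV regression, which is a different model. That instruments identify the whole outcome distribution of compliers is due to \citet{imbens1997}; see also \citet{abadie2003} and \citet{carneiro2009}. Our rates at $\sigma=0$ are akin to those of edge estimation \citep{korostelev1993}.

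Section~\ref{sec:prelim} gives the model and a basic identity. Section~\ref{sec:est} treats estimation of the curve, Section~\ref{sec:ci} confidence intervals, and Section~\ref{sec:max} the maximal complier class. All proofs are in the Appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Setup \& Notation}

The data are $n\ge4$ independent copies of $O=(X,Z,A,Y)$, with covariates $X$, instrument $Z\in[0,1]$, treatment $A\in\{0,1\}$ and outcome $Y$. The potential outcomes are $Y^0$ and $Y^1$, the density of $Z$ given $X=x$ is $\pi(z\mid x)$, and $\PP_n$ denotes a sample average.

Fix $s\ge1$, $L\ge1$, $B\ge6$ and $z_0\in(0,1)$. Put $\ell=\lceil s\rceil-1$ and $d_0=\min(z_0,1-z_0)$. The class $\cH(s,L)$ consists of functions on $(0,1)$ whose derivatives of orders $0,\dots,\ell$ are bounded by $L$, and whose $\ell$th derivative is $(s-\ell)$-H\"older with constant $L$. Such functions are $L$-Lipschitz. Unless stated otherwise, constants, including those in $\lesssim$ and $\asymp$, depend only on $(s,L,B,z_0)$, which are treated as known. We write $[u]_b=\max\{-b,\min(u,b)\}$ for clipping at $b$.

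\subsection{Identification Assumptions}

\begin{assumption}[Latent threshold model]\label{a:iv}
There is a variable $T\in\{-\infty\}\cup(0,1)\cup\{\infty\}$ such that $A=\ind(Z\ge T)$ and $Y=Y^A$, with $|Y^0|,|Y^1|\le1$. Given $X$, the instrument is independent of $(T,Y^0,Y^1)$.
\end{assumption}

\begin{assumption}[Positivity and instrumentation]\label{a:pos}
We have $1/B\le\pi\le B$. On $(0,1)$, the law of $T$ has a density $p$ with $1/B\le p\le B$.
\end{assumption}

Units with $T=-\infty$ are always-takers, those with $T=\infty$ are never-takers, and the others are compliers. No smoothness is required of $p$ or $\pi$.

\subsection{Target Estimands and Predictability}

Let $m_a(t)=\E(Y^a\mid T=t)$. The LIV curve and the maximal complier effect are
\[
\gamma(t)=m_1(t)-m_0(t),\qquad \psi=\E(Y^1-Y^0\mid 0<T<1).
\]
Let $\cP$ be the set of laws that satisfy Assumptions~\ref{a:iv}--\ref{a:pos} and have $\gamma\in\cH(s,2L)$.

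Let $S$ be a real-valued prediction of the threshold, computed from the covariates. It might come from a protocol, a stated preference, or a model for $A$ fitted to an independent sample. We regard it as a coordinate of $X$. For $\sigma\in[0,2]$ and $r\in[0,1]$, let $\cP(\sigma,r)$ consist of the laws in $\cP$ such that $m_0,m_1\in\cH(s,L)$ and
\begin{align}
&|T-S|\le r\quad\text{and}\quad \max_a|Y^a-m_a(T)|\le\sigma &&\text{for almost all compliers},\label{eq:pred}\\
&\PP(|S-v|\le u)\le Bu&&\text{for all } v\in\mathbb R,\ u\ge r.\label{eq:spread}
\end{align}
The prediction error may be biased and may depend on the outcomes. The outcomes of always-takers and never-takers are arbitrary in $[-1,1]$, and we need not know who the compliers are. For $\sigma=2$, $r=1$ and $S\equiv1/2$, both conditions hold automatically.

\subsection{A Framework for Estimating Moments of the Latent Threshold}

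Call a bounded function $g(x,y,t)$ \emph{admissible} if it is Lipschitz in $t$, uniformly in $(x,y)$, and is zero for $t\notin(0,1)$. Write $\dot g=\partial g/\partial t$ and define its energy as
\[
\cE(g)=\E\Big[\sup_{|y|\le1}\int_0^1\dot g(X,y,t)^2\,dt\Big].
\]
Let $\nu(\cdot\mid x,z)$ be the law of $(A,Y)$ given $(X,Z)=(x,z)$. Let $\hat\pi$ and $\hat\nu$ be estimates from an independent sample, on which we condition. We require that $\hat\pi\ge1/B$ and $0\le\hat\nu(\cdot\mid x,z)\le B\bar\nu(\cdot\mid x)$, for some probability measure $\bar\nu(\cdot\mid x)$ on $\{0,1\}\times[-1,1]$ that does not depend on $z$. Any fitted latent threshold model meets the second requirement, and so does $\hat\nu=0$.

For an arm $a\in\{0,1\}$ put $f(x,z,a',y)=(1-2a)\ind(a'=a)\dot g(x,y,z)$. Let $\bar f(x,z)$ and $\hat f(x,z)$ be its integrals against $\nu$ and $\hat\nu$. Define the score
\[
\varphi_a(g)=\frac{f(O)-\hat f(X,Z)}{\hat\pi(Z\mid X)}+\int_0^1\hat f(X,z)\,dz .
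\]
When $\pi$ is known we take $\hat\pi=\pi$ and $\hat\nu=0$.

\begin{lemma}\label{lem:score}
Under Assumptions~\ref{a:iv}--\ref{a:pos}, every admissible $g$ satisfies $\E\varphi_a(g)^2\lesssim\cE(g)$ and
\[
\E\varphi_a(g)=\E g(X,Y^a,T)+\int_0^1\E\Big[\Big\{\frac{\pi(z\mid X)}{\hat\pi(z\mid X)}-1\Big\}(\bar f-\hat f)(X,z)\Big]dz .
\]
\end{lemma}

This is the integration by parts of \citet{kennedy2019}, applied to functions that may be nonlinear in $y$. The moment $\E g(X,Y^a,T)$ depends on $g$ only on the support of $(X,Y^a,T)$, whereas the variance of the score also depends on $g$ off that support. We can therefore redefine $g$ off the support so as to lower its energy. All of our procedures do this.

\section{Minimax Estimation of the LIV Curve}\label{sec:est}

Define the minimax risk
\[
R_n(\sigma,r)=\inf_{\hat\gamma}\sup_{P\in\cP(\sigma,r)}\big[\E_P\{\hat\gamma-\gamma(z_0)\}^2\big]^{1/2},
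\]
where the estimator may use $\pi$, $\sigma$ and $r$. With $\kappa=\min(\sigma,r)$, let
\begin{align*}
\rho_1&=(\sigma^2/n)^{\frac s{2s+1}}+n^{-s},\\
\rho_2&=\min\big\{(\sigma^2r/n)^{\frac s{2s+3}},\ (\sigma r)^{\frac s{s+1}}\big\},\\
\rho_3&=\min\big\{r,\ (\kappa/n)^{\frac s{2s+1}}+(\kappa r/n)^{\frac s{2s+2}}+n^{-\frac s{s+1}}+(r/n)^{\frac s{s+2}}\big\},
\end{align*}
and put $\rho=\rho(n,\sigma,r)=\rho_1+\rho_2+\rho_3$.

\begin{theorem}\label{thm:main}
Uniformly over $n\ge4$, $\sigma\in[0,2]$ and $r\in[0,1]$,
\[
R_n(\sigma,r)\asymp\rho(n,\sigma,r).
\]
The upper bound holds for any covariate space. The lower bound holds already when $X=S$ and $Z$ is uniform and independent of $X$.
\end{theorem}

The term $\rho_1$ is the cost of regression on an observed threshold. The term $\rho_2$ is the cost of differentiation, and $\rho_3$ is the cost of not knowing where on a sloping curve each unit lies. Table~\ref{tab} gives the main special cases.

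\begin{table}[h]
\centering
\begin{tabular}{ll}
\toprule
Setting & Order of $R_n(\sigma,r)$\\
\midrule
$\sigma^2r\ge n^{-1/(2s+2)}$ & $(\sigma^2r/n)^{s/(2s+3)}$\\
Unrestricted noise, $\sigma=2$ & $(r/n)^{s/(2s+3)}+n^{-s/(2s+1)}$\\
No prediction, $r=1$ & $(\sigma^2/n)^{s/(2s+3)}+(\sigma/n)^{s/(2s+2)}+n^{-s/(s+2)}$\\
Exact prediction, $r=0$ & $(\sigma^2/n)^{s/(2s+1)}+n^{-s}$\\
\bottomrule
\end{tabular}
\caption{Special cases of Theorem~\ref{thm:main}.}\label{tab}
\end{table}

In the second row, the regression rate is attained once $r\le n^{-2/(2s+1)}$, the square of the usual regression bandwidth. By comparison, the smoothing estimator of \citet[Theorem 5]{zeng2025} with bandwidth $h$ has asymptotic variance of order $1/(nh^3)$ whenever $\operatorname{Var}(Y\mid X,Z)$ is bounded below, however small $r$ is.

In the third row, $\sigma=0$ describes compliers who differ in a single unobserved trait that drives both selection and outcomes. The rate is then $n^{-s/(s+2)}$, even though $\operatorname{Var}(Y\mid X,Z,A)$ can be of order one. Linear methods cannot achieve it.

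\begin{prop}\label{prop:linear}
Let $\hat\gamma=w_0+\sum_iw_iY_i$, where the coefficients are arbitrary functions of $(X_j,Z_j,A_j)_{j\le n}$. The largest root mean squared error of $\hat\gamma$ over $\cP(0,1)$ is $\gtrsim n^{-s/(2s+3)}$.
\end{prop}

This class includes local two-stage least squares. It also includes the ratio estimators of \citet{zeng2025} when the outcome regression is a linear smoother and tuning does not use the outcomes.

\subsection{A Clipped Local Polynomial Estimator}

We estimate $m_0(z_0)$ and $m_1(z_0)$ separately and take the difference. Let
\[
e_h(t)=\big(1,\tfrac{t-z_0}h,\dots,(\tfrac{t-z_0}h)^\ell\big)^\top,\quad
k_h(t)=\big(1-\tfrac{|t-z_0|}h\big)_+e_h(t),\quad
Q_h=\tfrac1h\int_0^1k_he_h^\top p\,dt .
\]
For $h\le d_0$, Assumption~\ref{a:pos} places the eigenvalues of $Q_h$ between known positive constants $\lambda_-$ and $\lambda_+$. For a polynomial $\theta=\beta^\top e_h$ write $|\theta|_h=\|\beta\|$. For fixed $\theta$ this norm is nondecreasing in $h$.

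Suppose that a polynomial $\theta$ is known to approximate $m_a$ near $z_0$ with accuracy $\eps$. Set
\[
h=c_1\eps^{1/s},\qquad b=\sigma+C_1\eps,\qquad r_1=r\,\ind(br>c_2\eps h),\qquad r_2=r\,\ind(r>c_2\eps).
\]
Let $\chi(t)=\min\{1,2(1-|t-z_0|/d_0)_+\}$, and define the vector of admissible functions
\begin{equation}\label{eq:g}
g(x,y,t)=\chi(t)\,k_h(t_1)\,[\,y-\theta(t_2)\,]_b,\qquad t_i=S+[t-S]_{r_i}.
\end{equation}
On the support of the latent data, $g$ is nearly the least squares estimating function $k_h(t)\{y-\theta(t)\}$. Off the support it varies much less. Clipping $t$ lets instrument values far from $z_0$ serve as comparisons. Clipping the residual, as in \citet{huber1964}, limits the noise from units whose thresholds are not near $z_0$.

The estimator refines $\theta$ in stages, using the median of means \citep{nemirovsky1983}. Put $\eps_0=L\sqrt{\ell+1}$, $\omega=1-\lambda_-/(2\lambda_+)$ and $\eps_k=\omega^k\eps_0$. Start from $\theta=0$. For $k=0,1,\dots$, as long as $\eps_k\ge C_3\rho$, do the following.
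\begin{enumerate}
\item Form \eqref{eq:g} with $\eps=\eps_k$ and the current $\theta$.
\item Take $J_k=\lceil(\eps_k/\rho)^{1/(2s)}\rceil$ unused blocks of $n_k=\lceil C_2n(\rho/\eps_k)^{1/s}\rceil$ observations each. Average $\varphi_a(g)/h$ within each block, and take the coordinatewise median over blocks.
\item Project the result onto the ball of radius $\lambda_+\eps_k$ to obtain $\hat M$. Replace $\theta$ by $\theta+\hat M^\top e_h/\lambda_+$.
\end{enumerate}
Return $\theta(z_0)$. The constants are chosen in the Appendix, where we also check that at most $n$ observations are used.

\subsection{Estimated Nuisance Functions and Hidden Bias}

Let $d(x,z)$ be the supremum of $|(\hat\nu-\nu)(\{a\}\times I\mid x,z)|$ over arms $a$ and intervals $I$. Define the product of nuisance errors
\[
\Delta=\sup_{z\in[0,1]}\|\hat\pi(z\mid X)-\pi(z\mid X)\|_2\,\|d(X,z)\|_2 .
\]

\begin{theorem}\label{thm:dr}
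Suppose $P$ meets the conditions defining $\cP(\sigma,r)$, except that \eqref{eq:pred} may fail for a set of compliers of probability at most $\eta$. The estimator above, which uses neither $\Delta$ nor $\eta$, satisfies
\[
\big[\E\{\hat\gamma-\gamma(z_0)\}^2\big]^{1/2}\lesssim\rho(n,\sigma,r)+(\sigma\Delta+\eta)^{\frac s{s+1}}+\Delta .
\]
\end{theorem}

For $\sigma\asymp1$ the nuisance term is $\Delta^{s/(s+1)}$, which has the same form as in \citet[Theorem 3]{zeng2025}. For small $\sigma$ it falls to $\Delta$. Our $\Delta$ differs from their product in that it involves a conditional distribution rather than a mean, and all values of $z$. The allowance $\eta$ covers errors with sub-Gaussian tails, at the price of inflating $\sigma$ and $r$ by a multiple of $\sqrt{\log n}$.

We can also allow the instrument to be confounded, in the spirit of \citet{rosenbaum1989}. Define $\cP_\Gamma(\sigma)$ like $\cP(\sigma,1)$, but replace conditional independence by the following condition. The density of $Z$ given $(X,T,Y^0,Y^1)$ is $\pi(z\mid X)w(z)$, where $\pi$ is a known working density and $w$ is a $\Gamma$-Lipschitz function that may depend on $(X,T,Y^0,Y^1)$.

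\begin{theorem}\label{thm:hidden}
There is a constant $\Gamma_0>0$ such that, for $0\le\Gamma\le\Gamma_0$, the minimax root mean squared error for $\gamma(z_0)$ over $\cP_\Gamma(\sigma)$ is of order $\rho(n,\sigma,1)+\Gamma\sigma$. It is attained without knowledge of $\Gamma$.
\end{theorem}

At $\sigma=0$, a fixed small amount of confounding therefore leaves the rate unchanged. In the same model the ratio of derivatives can have bias of order $\Gamma$, as the proof shows. \citet{rosenbaum2005} observed that less heterogeneous outcomes make a study less sensitive to hidden bias. Theorem~\ref{thm:hidden} shows that, for the LIV curve, heterogeneity explained by the unobserved threshold does not count.

\section{Honest Confidence Intervals}\label{sec:ci}

An analyst may be unwilling to assume values for $\sigma$ and $r$. Let $\pi$ be known and fix $\alpha\in(0,1/4]$; constants in this section may also depend on $\alpha$. Call an interval \emph{honest} if it covers $\gamma(z_0)$ with probability at least $1-\alpha$ under every $P\in\cP$. Recall that $\cP$ imposes neither \eqref{eq:pred} nor \eqref{eq:spread}.

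\subsection{A Minorant Approach}

We invert tests, as in \citet{anderson1949}, after replacing each estimating function by a smoother function that lies below it everywhere. A wrong guess about the support of the latent data then costs power but not validity. \citet{ji2023} use dual feasibility for a similar purpose in partial identification.

Let $\Theta$ be the set of polynomials $\sum_{j\le\ell}\beta_j(t-z_0)^j$ with all $\beta_j\in n^{-1}\mathbb Z\cap[-2L,2L]$. They are $L_1$-Lipschitz on $(0,1)$, with $L_1=2L\ell^2$. A test of $\theta\in\Theta$ is specified by a level $\mu\in n^{-1}\mathbb Z\cap[-1,1]$, a coordinate $j$, a sign $\zeta$, a bandwidth $h\le d_0/4$, and functions $D_0,D_1$ of $(x,y)$ with values in $[h,d_0]$. Each $D_a$ is a guess at a lower bound on $|T-z_0|$. Put
\[
\theta_a=\mu+a\theta,\qquad u_a=|y-\theta_a(z_0)|,\qquad F_a(y,t)=\zeta(2a-1)k_{h,j}(t)\{y-\theta_a(t)\},
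\]
and define
\begin{equation}\label{eq:minorant}
g_a=\begin{cases}F_a,& D_a\le2h,\\[2pt]
-(u_a+L_1h)\min\Big\{1,\dfrac{(D_a-|t-z_0|)_+}{D_a-h}\Big\},& D_a>2h.\end{cases}
\end{equation}
Then $g_a$ is admissible and $g_a\le F_a$. The test uses the score $\varphi=\varphi_0(g_0)+\varphi_1(g_1)$.

We use two kinds of guesses. The first kind is
\begin{equation}\label{eq:D}
D_a=\min\big[d_0,\ \max\{h,\ |S-z_0|-r',\ (u_a-\sigma')/L\}\big],
\end{equation}
for all $h\in(0,d_0/4]$, $r'\in[0,1]$ and $\sigma'\in[0,4L(\ell+1)+5]$ on the grid $n^{-1}\mathbb Z$. The second kind is $D_0=D_1=D(x)$, for $(h,D)$ in an optional list $\cL$ of at most $n$ pairs, which may be learned from independent data. The total number $N$ of tests is polynomial in $n$.

Each score is bounded by a known number $R$. For a suitable constant $C$ we may take $R=C(\sigma'/h+1)$ for the first kind and $R=C/h$ for the second. Let $\hat V$ be the sample variance of $\varphi$, and put
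\[
x_n=\log\frac{5(N+1)}{\min(\alpha,1/n)},\quad
\hat w=\sqrt{\frac{2\hat Vx_n}n}+\frac{14Rx_n}{3(n-1)},\quad
B_h=2Bh\Big(2Lh^s+\frac{\ell+1}n\Big).
\]
Reject $\theta$ if $\PP_n\varphi>B_h+\hat w$ for one of its tests. Let $\hat I$ be the convex hull of the values $\theta(z_0)$ of the unrejected polynomials, widened by $1/n$ on each side.

\begin{theorem}\label{thm:ci}
The interval $\hat I$ is honest. For all $\sigma\in[0,2]$ and $r\in[0,1]$,
\[
\sup_{P\in\cP(\sigma,r)}\E_P|\hat I|\lesssim\Big(\frac{\sigma^2r\log n}n\Big)^{\frac s{2s+3}}+\Big(\frac{\log^2n}n\Big)^{\frac s{2s+2}} .
\]
Conversely, every honest interval $I$ satisfies
\[
\sup_{P\in\cP(\sigma,r)}\E_P|I|\gtrsim(\sigma^2r/n)^{\frac s{2s+3}}+n^{-\frac s{2s+2}} .
\]
\end{theorem}

When $\sigma^2r\ge n^{-1/(2s+2)}$, the interval is thus as short, up to logarithms, as the minimax error with $\sigma$ and $r$ known. It cannot shrink beyond $n^{-s/(2s+2)}$, because a share $n^{-1/2}$ of unpredictable compliers could be hidden among the always-takers and never-takers.

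\subsection{Arbitrary First Stages}

A single bound $r$ is a coarse summary of what covariates say about thresholds. For $0<h\le d_0/4$ and a function $D(x)\in[h,d_0]$, define
\[
\Omega_n(P;h,D)=h^s+\frac1h\,\PP\{D(X)>2h,\ |T-z_0|<D(X)\}+\frac1h\sqrt{\frac{\E\{1/D(X)\}}n}.
\]
Let $\Omega_n(P)$ be its infimum over $h$ and $D$. This depends on $P$ only through the law of $X$ and the first stage $\PP(A=1\mid X,Z=z)=\PP(T\le z\mid X)$.

\begin{theorem}\label{thm:local}
(a) For every $P\in\cP$ and every nonempty list $\cL$,
\[
\E_P|\hat I|\lesssim\sqrt{\log n}\,\min_{(h,D)\in\cL}\Omega_n(P;h,D).
\]
(b) Let $P\in\cP$ have outcomes in $\{0,1\}$, $\gamma\in\cH(s,L)$ and $2/B\le p\le B/2$. Suppose that $\PP(T=\infty\mid X)$, $\PP(T=-\infty\mid X)$ and the four probabilities $\PP(Y^0=y_0,Y^1=y_1\mid X,T)$ are all at least $c_0>0$. Then every honest interval $I$ has $\E_P|I|\gtrsim\Omega_n(P)$, with a constant that also depends on $c_0$.
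\end{theorem}

At each law covered by (b), the shortest expected length of an honest interval is therefore $\Omega_n(P)$, up to $\sqrt{\log n}$. This is a local benchmark in the sense of \citet{cai2013}. The interval $\hat I$ attains it if the list contains a nearly optimal pair, and is honest in any case.

\section{The Maximal Complier Class}\label{sec:max}

\begin{theorem}\label{thm:max}
With $\pi$ and $r$ known, the minimax root mean squared error for $\psi$ over $\cP(\sigma,r)$ is of order
\[
(r/n)^{1/3}+\sqrt{(\log n)/n},
\]
uniformly over $n\ge4$, $\sigma\in[0,2]$ and $r\in[0,1]$.
\end{theorem}

Prediction to within $n^{-1/2}$ thus brings this irregular parameter within $\sqrt{\log n}$ of the parametric rate. Low noise and smoothness of $\gamma$ do not help, because the difficulty lies in counting compliers near the ends of the instrument's range. The exponent $1/3$ reflects that $p$ is only bounded here, whereas \citet{zeng2025} assume smooth dose-response curves. For $\sigma=0$ and $s>2$, the curve can be estimated faster than root-$n$ for every $r$, while its average $\psi$ cannot.

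\section{Discussion}

Reducing the LIV curve to dose-response derivatives gives the right rate when neither covariates nor outcomes are informative about thresholds. Otherwise it can lose a polynomial factor. Monotonicity and exclusion matter for precision as well as identification, and the threshold density alone does not measure how informative a continuous instrument is. Covariates that predict compliance can be worth collecting even when the instrument is randomized.

Our results have limits. They require a known smoothness class with $s\ge1$, and they exclude weak instruments and positivity violations. The intervals assume a known instrument density, and their upper and lower bounds differ by logarithms. We do not claim that the nuisance terms in Theorem~\ref{thm:dr} are optimal, and we have not studied how well the best $D$ in Theorem~\ref{thm:local} can be learned. The procedures were built to establish rates. Their constants are conservative, and we have not evaluated them numerically.

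\appendix

\section{Proof of Auxiliary Lemmas}

\subsection{Proof of Lemma~\ref{lem:score}}

Since $g$ vanishes outside $(0,1)$, for every value of $T$ we have
\[
\int_0^1\ind(z<T)\dot g(x,y,z)\,dz=g(x,y,T)=-\int_0^1\ind(z\ge T)\dot g(x,y,z)\,dz .
\]
Assumption~\ref{a:iv} then gives $\E\int\bar f(X,z)\,dz=\E g(X,Y^a,T)$. The formula for the mean follows from $\E\varphi_a(g)=\E\int\{(\pi/\hat\pi)(\bar f-\hat f)+\hat f\}\,dz$.

For the second moment, $\E f(O)^2\le B\,\E\int\dot g(X,Y^a,z)^2dz\le B\cE(g)$. Also $\hat f^2\le B^2\int f^2d\bar\nu$. As $\bar\nu$ does not depend on $z$, this gives $\E\int\hat f(X,z)^2dz\le B^2\cE(g)$. The bounds $\pi\le B$ and $\hat\pi\ge1/B$ finish the proof. \qed

\subsection{One Stage of the Estimator}

Let $\theta^*=\beta^{*\top}e_h$ be the Taylor polynomial of $m_a$ at $z_0$ of degree $\ell$, so that $|m_a(t)-\theta^*(t)|\le L|t-z_0|^s$.

\begin{lemma}\label{lem:stage}
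The constants $C_1,c_1,c_2$ can be chosen so that the following holds under the conditions of Theorem~\ref{thm:dr}. Let $\eps\le\eps_0$, let $\theta=\beta^\top e_h$ satisfy $|\theta-\theta^*|_h\le\eps$, and let $g$ be given by \eqref{eq:g}.
\begin{enumerate}
\item[(a)] $\|h^{-1}\E\varphi_a(g)-Q_h(\beta^*-\beta)\|\le\lambda_-\eps/4+C\{(\sigma\Delta+\eta)/h+\Delta\}$.
\item[(b)] If $\eps/\rho$ exceeds a sufficiently large constant, each coordinate of $g$ has energy $\lesssim n(\eps h)^2(\rho/\eps)^{1/s}$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Constants.} Let $F=k_h(T)\{Y^a-\theta(T)\}$, with $F=0$ for noncompliers. Choose $c_1\le1$ so small that $3h\le d_0/2$ and
\[
\|h^{-1}\E F-Q_h(\beta^*-\beta)\|\le2BL\sqrt{\ell+1}\,h^s\le\lambda_-\eps/8 .
\]
Take $C_1=1+3^sL+3^\ell\sqrt{\ell+1}$. On $|t-z_0|\le3h$ we then have $|m_a-\theta|\le(C_1-1)\eps$. Since $s\ge1$, we have $\eps\lesssim h$, and so $|\theta'|\lesssim1$ on the same set. For $c_2$ small, $r\le h$ whenever $r_1=0$ or $r_2=0$.

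\emph{The moment.} Consider a complier satisfying \eqref{eq:pred}, and evaluate $g$ at $(X,Y^a,T)$. Then $t_i=T$ if $r_i=r$, and $t_i=S$ otherwise. In both cases $|t_i-T|\le h$. If $|T-z_0|>2h$, both $g$ and $F$ vanish. Otherwise $\chi(T)=1$, and the definitions of $r_1$ and $r_2$ give
\[
|\theta(t_2)-\theta(T)|\le Cc_2\eps,\qquad \|k_h(t_1)-k_h(T)\|\le Cc_2\eps/b,
\]
with $C$ free of $c_2$. For small $c_2$ it follows that $|Y^a-\theta(t_2)|\le b$. The residual is thus not clipped, and $\|g-F\|\le Cc_2\eps$.

For noncompliers $g=F=0$. For the exceptional compliers both are bounded by a constant. Hence, for $c_2$ small,
\[
h^{-1}\|\E g(X,Y^a,T)-\E F\|\le\lambda_-\eps/8+C\eta/h .
\]

\emph{The derivative.} The function $g$ is zero unless $|S-z_0|\le h+r$. Each coordinate of $\dot g$ is the sum of three terms.
\begin{enumerate}
\item[(i)] The term from $\chi$ is $O(1)\,[y-\theta(t_2)]_b$.
\item[(ii)] The term from $k_h$ is $O(1/h)\,[y-\theta(t_2)]_b\,\ind(|t-S|<r_1,\ |t-z_0|\le h)$.
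\item[(iii)] The term from $\theta$ is $O(1)\,\theta'(t)\,\ind(|y-\theta(t)|<b,\ |t-S|<r_2,\ |t-z_0|\le2h)$.
\end{enumerate}
The $O(\cdot)$ factors do not depend on $y$. We have $[y-v]_b=-b+\int_{v-b}^{v+b}\ind(y>v')\,dv'$, so within one arm this function integrates against $\hat\nu-\nu$ to at most $3b\,d(x,z)$ in absolute value. Therefore
\[
|\bar f-\hat f|(x,z)\lesssim\{b+(b/h+1)\ind(|z-z_0|\le2h)\}\,d(x,z).
\]
By Cauchy--Schwarz, the remainder in Lemma~\ref{lem:score} is $\lesssim(b+h)\Delta\lesssim(\sigma+h)\Delta$. This proves (a).

\emph{The energy.} The squares of the three terms have integrals in $t$ of order at most $b^2$, $b^2\min(r_1,h)/h^2$ and $\min(b,r_2)$, respectively. For the last bound, note that a nonconstant $\theta$ has at most $\ell$ monotone pieces, so $\int|\theta'|\ind(|y-\theta|<b)\,dt\le2\ell b$.

Multiply by $\PP(|S-z_0|\le h+r)\le B(h+r)$. Use $(h+r)\min(r,h)\le2rh$, and recall that $r\le h$ if $r_1=0$. This gives
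\begin{equation}\label{eq:energy}
\frac{\cE(g)}{(\eps h)^2}\lesssim\frac{b^2}{\eps^2h}+\ind(r_1>0)\frac{b^2r}{\eps^2h^3}+\ind(r_2>0)\frac{(\kappa+\eps)(h+r)}{\eps^2h^2}.
\end{equation}
We show that each term is $\lesssim n(\rho/\eps)^{1/s}$ when $\eps/\rho$ is large.

For the first term this follows from $\sigma^2\le n\rho^{2+1/s}$ and $1\le n\rho^{1/s}$.

Next, if $r\gtrsim\eps$, then $r>\rho\ge\rho_3$, so $\rho_3$ equals the second entry of its minimum. Consequently
\begin{equation}\label{eq:four}
\kappa\le n\rho^{2+1/s},\quad\kappa r\le n\rho^{2+2/s},\quad1\le n\rho^{1+1/s},\quad r\le n\rho^{1+2/s}.
\end{equation}
Since $r_2>0$ implies $r\gtrsim\eps$, these four inequalities bound the four summands of the third term.

Finally suppose $r_1>0$. If $\sigma\ge\eps$, then $b\asymp\sigma$ and $\sigma r\gtrsim\eps h$. Thus $(\sigma r)^{s/(s+1)}>\rho$, and $\rho_2$ equals the first entry of its minimum. This gives $\sigma^2r\le n\rho^{2+3/s}$, which bounds the second term. If $\sigma<\eps$, then $b\asymp\eps$ and $r\gtrsim h\gtrsim\eps$. The second term is then $\lesssim r/h^3\lesssim r/(\eps h^2)$, and \eqref{eq:four} applies.
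\end{proof}

\subsection{Tools for the Lower Bounds}\label{app:lower}

Let $H^2=\int(\sqrt{dP_0}-\sqrt{dP_1})^2$, computed for the laws of one observation $O$. We use two standard two-point bounds \citep{tsybakov2009,low1997}.
\begin{itemize}
\item If $H^2\le1$ and $nH^2\lesssim1$, every estimator has, under $P_0$ or $P_1$, root mean squared error at least a constant times the gap between the two values of the target.
\item If $nH^2\le1/16$, the two samples are within $1/4$ in total variation. An interval with coverage $3/4$ under both laws then contains both values with $P_0$-probability at least $1/4$. Its expected length under $P_0$ is at least a quarter of the gap.
\end{itemize}

Fix an infinitely differentiable $\Phi$ supported in $[-d_0/4,d_0/4]$, with $\Phi(0)=\Phi'(0)=1$ and $\int\Phi=0$. Write $\Phi_h(t)=\Phi((t-z_0)/h)$. Below, $c>0$ is a sufficiently small constant. If $\eps=h^s\le1$, then $c\eps\Phi_h$ belongs to $\cH(s,L/2)$, and the same holds with $\Phi'$ or $\Phi^2$ in place of $\Phi$. Let $U\sim\mathrm{Unif}(0,1)$, let $V,V'\sim\mathrm{Unif}(-1,1)$, and let $\xi$ be a uniform sign, all independent.

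In a \emph{three-group pair} $(P_0,P_1)$ we have $X=S$ and $Y^0=0$, and $Z$ is uniform and independent of $(S,T,Y^1)$. The population has three groups of equal probability. The second and third consist of always-takers and never-takers, and in each of them $(S,Y^1)$ has a fixed law $G$. Only the first group differs between $P_0$ and $P_1$, so $H^2\le2/3$.

\begin{lemma}\label{lem:hell}
Suppose that $(S,Y^1)$ has the same law in the first group under $P_0$ and $P_1$. Let $N_z$ be the difference between the two measures $\PP\{(S,Y^1)\in\cdot\,,T\le z\mid\text{first group}\}$. If $N_z\ll G$ for all $z$, then
\[
H^2\le\int_0^1\!\!\int(dN_z/dG)^2\,dG\,dz .
\]
\end{lemma}

\begin{proof}
Condition on $Z=z$. On $\{A=1\}$ the two laws of $(S,Y)$ differ by $N_z/3$, and both dominate $G/3$. This arm contributes at most $\frac13\int(dN_z/dG)^2dG$. On $\{A=0\}$ the same holds for the $S$-marginals of $-N_z$ and $G$. By Jensen's inequality this arm obeys the same bound.
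\end{proof}

\begin{lemma}\label{lem:pairs}
Let $0<\eps\le1$ and $h=\eps^{1/s}$. Each of the following conditions implies $R_n(\sigma,r)\gtrsim\eps$:
\begin{enumerate}
\item[(A)] $n\eps^2h\le\max(\sigma,\eps)^2$;
\item[(B)] $\eps\le\sigma$, $\ \eps h\le\sigma r$ and $n\eps^2h^3\le4\sigma^2r$;
\item[(C)] $\eps\le r$, $\ \kappa\le h$ and $n\eps^2h^2\le(\kappa+\eps)(h+r)$.
\end{enumerate}
Under (B) there are two laws in $\cP(\sigma,r)$ with $nH^2\le1/16$ whose values of $\gamma(z_0)$ differ by a constant multiple of $\eps$.
\end{lemma}

\begin{proof}
In each case we give a three-group pair with gap $\asymp c\eps$ and $nH^2\lesssim1$. In all of them $1/6\le p\le1$ and $S$ has density at most $3$, so Assumption~\ref{a:pos} and \eqref{eq:spread} hold.

(A) Let $G$ be the law of $(U,0)$. In the first group let $S=T=U$, with $m_1=0$ under $P_0$ and $m_1=c\eps\Phi_h$ under $P_1$. If $\sigma\ge\eps$, let $Y^1\in\{\pm\sigma/2\}$ have conditional mean $m_1(T)$. If $\sigma<\eps$, let $Y^1=m_1(T)$. Even if all latent variables were observed, we would have $H^2\lesssim h\eps^2/\sigma^2$ in the first case and $H^2\lesssim h$ in the second.

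(B) In the first group let $S=U+rV/2$ and $Y^1=\sigma\xi/2$. Under $P_0$ let $T=U$. Under $P_1$ let $T$ solve
\[
U=T+\xi\delta\,\Phi_h(T),\qquad\delta=c\eps h/\sigma\le c\min(h,r).
\]
The right side is an increasing bijection of $(0,1)$, and $|T-S|\le r$. Given $\xi$, the density of $T$ is $1+\xi\delta\Phi_h'$. Hence $T$ is uniform and $m_1(t)=\frac12c\eps\,\Phi'((t-z_0)/h)$. Both laws are in $\cP(\sigma,r)$.

Under $G$ let $S\sim\mathrm{Unif}(-1,2)$ be independent of $Y^1=\sigma\xi/2$. The measure $N_z$ is zero unless $|z-z_0|\le h$. It comes from units with $U$ between $z$ and $z+\xi\delta\Phi_h(z)$. Its density in $S$ is therefore $O(\delta/r)$, on a set of length $O(r)$. Lemma~\ref{lem:hell} gives
\[
H^2\lesssim h\delta^2/r=c^2\eps^2h^3/(\sigma^2r)\le4c^2/n .
\]

(C) In the first group let $W=U+\kappa V'/4$, $S=W+rV/4$ and $Y^1=W/2$. Under $P_0$ let $T=U$. Under $P_1$ let $T$ solve $U=T+c\eps\Phi_h(T)$, which defines an increasing bijection since $\eps\le h$. Then $m_1(t)$ equals $t/2$ under $P_0$ and $\{t+c\eps\Phi_h(t)\}/2$ under $P_1$. Under both laws $|Y^1-m_1(T)|\le\kappa/8\le\sigma$ and $|T-S|\le r$.

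To define $G$, draw $W$ uniformly from $[z_0-h,z_0+h]$ with probability $(h+r)/2$, and uniformly from $(0,1)$ otherwise. Then generate $(S,Y^1)$ from $W$ as above. The density of $S$ is at most $1+\frac{h+r}2\min(\frac1{2h},\frac2r)\le3$.

The measure $N_z$ is zero unless $|z-z_0|\le h/8$. Its density in $W$ is $O(\eps/(\eps+\kappa))$, on an interval of length at most $\eps+\kappa$ inside $[z_0-h,z_0+h]$. On that interval the density of $W$ under $G$ is at least $(h+r)/(4h)$. The conditional law of $S$ given $W$ is the same for $N_z$ and $G$. Lemma~\ref{lem:hell} gives
\[
H^2\lesssim h\,(\eps+\kappa)\Big(\frac\eps{\eps+\kappa}\Big)^2\frac h{h+r}=\frac{\eps^2h^2}{(\eps+\kappa)(h+r)}\le\frac1n.\qedhere
\]
\end{proof}

\section{Proof of Main Results}

\subsection{Proof of Theorem~\ref{thm:main}}

The upper bound is the case $\Delta=\eta=0$ of Theorem~\ref{thm:dr}, proved below. For the lower bound we apply Lemma~\ref{lem:pairs} to each nonzero $\rho_i$. In each case $\eps\le h=\eps^{1/s}\le1$.

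For $\eps=\rho_1/4$, either $n\eps^2h\le\sigma^2$ or $nh\le1$, so (A) holds.

For $\eps=\rho_2/2$, we have $\eps h\le\sigma r$ and $n\eps^2h^3\le\sigma^2r$. If $\eps\le\sigma$, then (B) holds. Otherwise $\kappa<\eps\le h\le r$ and $nh^3\le r$. Then $n\eps^2h^2\le\eps r$, so (C) holds.

For $\eps=\rho_3/4$, we have $\eps\le r$, and $\eps$ is at most one of the four summands in $\rho_3$. Thus $n\eps^2h^2$ is at most one of $\kappa h$, $\kappa r$, $\eps h$ and $\eps r$. If $\kappa\le h$, then (C) holds. Otherwise $\sigma,r>h\ge\eps$ and $n\eps^2h^3\le\kappa rh\le\sigma^2r$, so (B) holds. \qed

\medskip
To obtain Table~\ref{tab}, note that $\rho_1+\rho_3\lesssim n^{-s/(2s+2)}$ always. The second entry of $\rho_2$ is the smaller one only if $\sigma r^{s+2}<n^{-(s+1)}$. Up to constants this cannot occur in the first row. When it occurs in the second or third row, the first entry of $\rho_2$ is $\lesssim\rho_1$. The remaining comparisons are immediate.

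\subsection{Proof of Proposition~\ref{prop:linear}}

Let $T$ and $Z$ be independent and uniform, with $X=S\equiv1/2$ and $Y^0=0$. Put $h=n^{-1/(2s+3)}$ and $\eps=h^s$. Let $Y^1=T/2$ under $P_0$, and $Y^1=T/2+c\eps\Phi'((T-z_0)/h)$ under $P_1$. Both laws are in $\cP(0,1)$ and give the same law to $(Z_j,A_j)_{j\le n}$, on which we condition.

Let $\mathcal I=\{i:A_i=1,\ |Z_i-z_0|\le hd_0/4\}$ and $v=\sum_{i\in\mathcal I}w_i^2$. The conditional means of $Y_i$ under the two laws agree for $i\notin\mathcal I$. For $i\in\mathcal I$ they differ by $c\eps h\Phi_h(Z_i)/Z_i=O(\eps h)$, and the conditional variance under $P_0$ is $Z_i^2/48\gtrsim1$. The sum of the two conditional mean squared errors is therefore at least a constant times
\[
v+\big(c\eps-C\eps h\sqrt{|\mathcal I|v}\big)_+^2 .
\]
By Markov's inequality, $|\mathcal I|\le nh$ with probability at least $1/2$. On that event $\eps h\sqrt{|\mathcal I|}\le1$, and the display is $\gtrsim\eps^2$ for every $v$. \qed

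\subsection{Proof of Theorem~\ref{thm:dr}}

Let $\bar\rho$ be the claimed bound. We choose $C_2$, then $C_3$, and then a constant $C_4\ge C_3$ that is used only in the analysis. Let $K$ be the first index with $\eps_K<C_4\bar\rho$.

Consider a stage $k<K$ that starts with $|\theta-\theta^*|_h\le\eps_k$. This holds at $k=0$. For $C_4$ large, the bound in Lemma~\ref{lem:stage}(a) is at most $3\lambda_-\eps_k/8$. By Lemmas~\ref{lem:score} and~\ref{lem:stage}(b), each coordinate of a block average has variance $\lesssim\eps_k^2/C_2$. For $C_2$ large, it is within $\lambda_-\eps_k/(8\sqrt{\ell+1})$ of its mean with probability at least $3/4$. By Hoeffding's inequality, the vector of medians is then within $\lambda_-\eps_k/2$ of $Q_h(\beta^*-\beta)$, except with probability $(\ell+1)e^{-J_k/8}$. Call the exception a failure.

Projection does not increase this error, because $\|Q_h(\beta^*-\beta)\|\le\lambda_+\eps_k$. In the absence of failure,
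\[
\|\beta+\hat M/\lambda_+-\beta^*\|\le(1-\lambda_-/\lambda_+)\eps_k+\lambda_-\eps_k/(2\lambda_+)=\eps_{k+1}.
\]
The next bandwidth is smaller, so the starting condition holds at stage $k+1$.

Let $k$ be the first stage before $K$ that fails, or $k=K$ if there is none. On entering stage $k$ we have $|\theta(z_0)-m_a(z_0)|\le\eps_k$. Whatever happens afterwards, stage $j$ moves $\theta(z_0)$ by at most $\eps_j$. The final error is thus $\lesssim\eps_k$, and the mean squared error is at most a constant times
\[
\eps_K^2+\sum_{k<K}\eps_k^2\exp\{-(\eps_k/\rho)^{1/(2s)}/8\}\lesssim\bar\rho^{\,2}.
\]

It remains to count observations. Since $n\rho^{1/s}\ge1$, rounding up changes $J_kn_k$ by at most a constant factor. Summing over the stages that are run gives
\[
\sum_kJ_kn_k\lesssim n\sum_k(\rho/\eps_k)^{1/(2s)}\lesssim nC_3^{-1/(2s)},
\]
which is at most $n$ for $C_3$ large. The same observations may be used for both arms. \qed

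\subsection{Proof of Theorem~\ref{thm:hidden}}

\emph{Upper bound.} Run the estimator with $S\equiv1/2$, $r=1$, $\hat\pi=\pi$ and $\hat\nu=0$. Then $g=k_h(t)[y-\theta(t)]_b$. Since $\int\pi w=\int\pi=1$, we have $|w-1|\le\Gamma$. The bound on the second moment of the score therefore changes by a factor of at most $1+\Gamma$. Integration by parts gives
\[
\E\varphi_1(g)=\E\Big[g(X,Y^1,T)w(T)+\int_0^1\ind(z\ge T)g(X,Y^1,z)w'(z)\,dz\Big],
\]
where the first term is zero for noncompliers. The other arm is analogous.

Since $\|g\|\lesssim b\,\ind(|t-z_0|\le h)$, the bound in Lemma~\ref{lem:stage}(a) becomes $\lambda_-\eps/4+C\Gamma(\sigma+C_1\eps)$. This is at most $3\lambda_-\eps/8$ if $\Gamma\le\Gamma_0$ and $\eps\ge C_4\Gamma\sigma$. The preceding proof now applies with $\bar\rho=\rho+\Gamma\sigma$.

\emph{Lower bound.} As $\cP(\sigma,1)\subset\cP_\Gamma(\sigma)$, only the term $\Gamma\sigma$ needs proof. Take equal shares of compliers, always-takers and never-takers, all with $S\equiv1/2$, $Y^0=0$ and $Y^1=\sigma\xi/2$. Let $\pi\equiv1$ and $\delta=c\Gamma$.

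Under $P_1$, let $w\equiv1$, and let complier thresholds have density $1+\xi\delta\Phi'(t-z_0)$ given $\xi$. Under $P_0$, let complier thresholds be uniform and independent of $\xi$. Also under $P_0$, let $w(z)=1+\xi\delta\Phi(z-z_0)$ for always-takers, and $w\equiv1$ for all others.

Under both laws the density of $(Z,\xi)$ on $\{A=1\}$ is $\{1+z+\xi\delta\Phi(z-z_0)\}/6$, and the density of $Z$ on $\{A=0\}$ is $(2-z)/3$. So the observed laws coincide. The values of $\gamma(z_0)$ are $0$ and $\sigma\delta/2$. \qed

\medskip
For the remark after the theorem, modify $P_0$ so that $Y^1=0$ for compliers and $Y^1=\xi$ for always-takers. Then $\sigma=0$ and $\gamma\equiv0$. However, $\E(Y\mid Z=z)=\delta\Phi(z-z_0)/3$ and $\E(A\mid Z=z)=(1+z)/3$, so the ratio of derivatives at $z_0$ is $\delta=c\Gamma$.

\subsection{Proof of Theorem~\ref{thm:ci}}

In both cases of \eqref{eq:minorant},
\begin{equation}\label{eq:gdot}
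|\dot g_a|\lesssim\frac{u_a+h}{D_a}\,\ind(|t-z_0|\le D_a).
\end{equation}
We always have $u_a\lesssim1$, and under \eqref{eq:D} we have $u_a\lesssim\sigma'+D_a$. This justifies the stated values of $R$.

Apply Theorems 4 and 10 of \citet{maurer2009} to a variable with values in $[-R,R]$. They give, with probability at least $1-5e^{-x_n}$,
\[
|\PP_n\varphi-\E\varphi|\le\hat w,\qquad\hat V^{1/2}\le\operatorname{Var}(\varphi)^{1/2}+2R\sqrt{2x_n/(n-1)}.
\]
These inequalities hold for all tests at once on an event of probability at least $1-\min(\alpha,1/n)$. We work on this event. Its complement adds $O(1/n)$ to the expected length. Note that $x_n\lesssim\log n$.

\emph{Coverage.} By Lemma~\ref{lem:score},
\[
\E\varphi=\zeta\int_0^1k_{h,j}(\gamma-\theta)\,p\,dt-\Lambda,\qquad\Lambda=\sum_a\E(F_a-g_a)(X,Y^a,T)\ge0 .
\]
Let $\theta^\circ\in\Theta$ be the Taylor polynomial of $\gamma$ at $z_0$, with coefficients rounded toward zero. For $\theta=\theta^\circ$ the integral is at most $B_h$ in absolute value. So $\theta^\circ$ is not rejected, and $\gamma(z_0)\in\hat I$.

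\emph{Length.} Let $\theta$ be unrejected and put $d=|\theta-\theta^\circ|_h$. For a suitable coordinate and sign, the signed integral is at least $\lambda_-hd/\sqrt{\ell+1}-B_h$. On the other hand $\E\varphi\le B_h+2\hat w$. Every test of $\theta$ with this bandwidth, coordinate and sign therefore gives
\begin{equation}\label{eq:d}
d\lesssim h^s+\frac1n+\frac1h\Big\{\Lambda+\sqrt{\frac{\operatorname{Var}(\varphi)\log n}n}+\frac{R\log n}n\Big\}.
\end{equation}

Let $P\in\cP(\sigma,r)$ and let $\eps$ be the claimed upper bound. We may assume that $n$ exceeds a constant. Let $h$, $r'$ and $\sigma'$ be the smallest grid points that are at least $\eps^{1/s}$, $r$ and $\sigma+d+2/n$, respectively. Take $\mu$ within $1/n$ of $m_0(z_0)$.

Then $|\theta_a(z_0)-m_a(z_0)|\le d+2/n$. By \eqref{eq:pred}, every complier has
\[
|S-z_0|-r'\le|T-z_0|,\qquad(u_a-\sigma')/L\le|T-z_0| .
\]
If $D_a>2h$, it follows that $|T-z_0|\ge D_a$ and $g_a=F_a=0$. Both functions also vanish for noncompliers. Hence $\Lambda=0$.

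By \eqref{eq:gdot}, $\int\dot g_a^2\,dt\lesssim\sigma'^2/\underline D+1$, where $\underline D=\min[d_0,\max\{h,|S-z_0|-r'\}]$. By \eqref{eq:spread}, $\PP(\underline D\le u)\le B(u+r')$ for $u<d_0$. Thus
\[
\E(1/\underline D)=\int_h^\infty\PP(\underline D\le u)u^{-2}du\lesssim r/h+\log n .
\]
Substituting in \eqref{eq:d} gives
\[
d\lesssim h^s+\frac{\log n}{h\sqrt n}+\sigma'\Big\{\sqrt{\frac{r\log n}{nh^3}}+\frac{\log n}{h\sqrt n}+\frac{\log n}{nh^2}\Big\}.
\]
Since $h\ge n^{-1/4}$, the braces tend to zero uniformly in $\sigma$ and $r$. The contribution of $d$ to $\sigma'$ can therefore be moved to the left side. Finally, $nh^{2s+3}\ge\sigma^2r\log n$ and $nh^{2s+2}\ge\log^2n$, so $d\lesssim h^s\lesssim\eps$. As $|\theta(z_0)-\theta^\circ(z_0)|\le d$, we obtain $|\hat I|\lesssim\eps$.

\emph{Lower bound.} Put $h=n^{-1/(2s+2)}$ and $v=ch^s\Phi_h^2$. Under $P_0$ the three compliance types are equally likely, $X=S$ is uniform on $(0,1)$ in each, $Z$ is uniform and independent, and $Y^0=0$. Compliers have $T=S$ and $Y^1=0$, and all other units have $Y^1=1$. This law is in $\cP(\sigma,r)$ for all $\sigma$ and $r$.

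Under $P^*$ let $(Y^0,Y^1)=(0,1)$. Let $S$, $Z$ and $T$ be independent, with $S$ and $Z$ uniform and the density of $T$ proportional to $v/(1-v)$. Set $P_1=(1-q)P_0+qP^*$, where $q/(1-q)=\frac13\int v/(1-v)$. Then $P_1$ has threshold density $(1-q)/\{3(1-v)\}$ and LIV curve $v$, so $P_1\in\cP$. The observed laws satisfy $P^*\le3P_0$. Hence $H^2\lesssim q^2\lesssim c^2h^{2s+2}=c^2/n$, which gives the term $n^{-s/(2s+2)}$.

Now let $h=(\sigma^2r/n)^{1/(2s+3)}\le1$, and suppose $h\ge n^{-1/(2s+2)}$. Then $\sigma^2r\ge h$, so $\sigma\ge h^s$ and $\sigma r\ge h/2$. Condition (B) of Lemma~\ref{lem:pairs} holds for $\eps=h^s/2$, and this gives the other term. \qed

\subsection{Proof of Theorem~\ref{thm:local}}

Write $q(D)=\PP\{D(X)>2h,\ |T-z_0|<D(X)\}$ and $V(D)=\E\{1/D(X)\}\ge1$.

(a) Use \eqref{eq:d} with $\mu=0$ and a pair $(h,D)\in\cL$. Here $\Lambda\lesssim q(D)$ and $R\lesssim1/h$, and \eqref{eq:gdot} gives $\operatorname{Var}(\varphi)\lesssim V(D)$. With $\Omega=\Omega_n(P;h,D)$, we obtain $d\lesssim\sqrt{\log n}\,\Omega+(\log n)\Omega^2$. Since $|\hat I|\lesssim1$ in any case, the claim follows.

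(b) \emph{Choice of distances.} Taking $D\equiv h$ shows that $\Omega_n(P)\lesssim1$. Let $\eps\le\Omega_n(P)/4$ be a constant multiple of $\Omega_n(P)$, small enough that $h=\eps^{1/s}\le d_0/4$. For every $D$,
\begin{equation}\label{eq:hard}
q(D)+\sqrt{V(D)/n}\ge3\eps h .
\end{equation}
For $\tau>0$ define
\[
D_\tau(x)=\min\big[d_0,\ \inf\{u\ge h:u\,\PP(|T-z_0|\le u\mid X=x)\ge\tau\}\big].
\]
If $D_\tau(x)>h$, then $\PP\{|T-z_0|<D_\tau(x)\mid X=x\}\le\tau/D_\tau(x)$. Hence $q(D_\tau)\le\tau V(D_\tau)$.

The quantity $V(D_\tau)$ is nonincreasing in $\tau$ and lies in $[1,1/h]$. Let $\tau$ be the smallest integer power of two with $\tau V(D_\tau)\ge\eps h$. Write $D=D_\tau$ and $V=V(D)$. Then $\eps h\le\tau V<2\eps h$. Now \eqref{eq:hard} gives $\sqrt{V/n}\ge\eps h>\tau V/2$, that is,
\[
n\tau^2V\le4 .
\]

\emph{Removing mass.} If $D(x)<d_0$, call a unit with $X=x$ a donor when $|T-z_0|\le D(x)$. If $D(x)=d_0$, call every unit with $X=x$ a donor. In both cases donors have conditional probability at least $\tau/D(x)$. In the first case this follows from right continuity, and in the second from $\tau\le2\eps h\le d_0$.

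At each $x$ remove conditional mass $c\tau/D(x)$, with thresholds distributed like those of the donors. At threshold $t$, take a share $\{1+\gamma(t)\}/2$ of this mass from the outcome type $(Y^0,Y^1)=(0,1)$, and the rest from type $(1,0)$. For noncompliers use $\gamma(z_0)$ in place of $\gamma(t)$. The removal is possible when $c\le c_0$. It leaves the LIV curve unchanged, and leaves a threshold density $\tilde p\in[(1-c)p,p]$. The total mass removed is $M=c\tau V\asymp c\eps h$.

\emph{Returning mass.} Let
\[
v(t)=c_+\eps\,\Phi_h(t)^2-c_-\eps\,\Phi_h(t-h/2)^2,\qquad f_\pm=\frac{\tilde p\,|v|\,\ind(\pm v>0)}{1\mp(\gamma+v)} .
\]
The two bumps in $v$ have disjoint supports inside $[z_0-h,z_0+h]$. We have $|\gamma|\le1-c_0$. By continuity we can therefore choose $c_\pm\asymp c$ such that $\int f_\pm=M\{1\pm\gamma(z_0)\}/2$.

Return the removed mass with its covariates unchanged. Independently of $X$, give it outcome type $(0,1)$ with threshold sub-density $f_+/M$, and type $(1,0)$ with threshold sub-density $f_-/M$. Keep $\pi$ unchanged, and call the resulting law $P_1$. Its LIV curve is
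\[
\frac{\tilde p\gamma+f_+-f_-}{\tilde p+f_++f_-}=\gamma+v .
\]
For small $c$ we have $P_1\in\cP$, and the gap at $z_0$ is $c_+\eps$.

\emph{Distance between the observed laws.} Given $(X,Z)=(x,z)$, the probability of each value of $(A,Y)$ changes by at most $c\tau/D(x)$. If $D(x)<d_0$ and $|z-z_0|>D(x)$, more can be said. The moved mass then keeps its treatment, and the shares of its two outcome types change by at most $LD(x)$, so the change is $O(c\tau)$. The change is also $O(c\tau)$ if $D(x)=d_0$.

Under $P$, each value of $(A,Y)$ has conditional probability at least $c_0^2$. Therefore
\[
H^2\lesssim c^2\tau^2\,\E\{1/D(X)+1\}\lesssim c^2/n .
\]
For small $c$, the two-point bound gives $\E_P|I|\gtrsim\eps\asymp\Omega_n(P)$. \qed

\subsection{Proof of Theorem~\ref{thm:max}}

\emph{Upper bound.} Put $h=(r/n)^{1/3}+n^{-1/2}$ and $D=\max\{h,\min(S,1-S)-r\}$. Define the admissible weight
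\[
w(S,t)=\ind(-r\le S\le1+r)\,\ind(0<t<1)\,\min\{1,\ t/D,\ (1-t)/D\}.
\]
By \eqref{eq:pred}, $w(S,T)=1$ for every complier with $h\le T\le1-h$. Hence $\PP_n\{\varphi_1(yw)-\varphi_0(yw)\}$ and $\PP_n\varphi_1(w)$ estimate $\psi\,\PP(0<T<1)$ and $\PP(0<T<1)$ with bias $O(h)$.

By \eqref{eq:spread}, $\PP(D\le u,\,-r\le S\le1+r)\le2B(u+r)$. The energies are therefore at most
\[
2\,\E\{\ind(-r\le S\le1+r)/D\}\lesssim r/h+\log n .
\]
Both estimators have mean squared error $\lesssim(r/n)^{2/3}+(\log n)/n$. Since $\PP(0<T<1)\ge1/B$, so does their ratio once the denominator is truncated below at $1/B$.

\emph{Lower bound.} We use three-group pairs. In the first group let $Y^1=U/2$. Under $P_0$ let $T=U$. Under $P_1$ let $T=\infty$ with probability $q(U)$, and $T=U$ otherwise, where $q\le1/2$ is supported in $[3/4,1)$. Under both laws compliers have $Y^1=T/2$, and $p\ge1/6$. The values of $\psi$ differ by
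\[
\frac{\int q(u)(u/2-1/4)\,du}{1-\int q}\ge\frac18\int q .
\]

First take $S=U$, and let $G$ be the law of $(U,U/2)$. Put
\[
q(u)=\frac{\ind(n^{-1/4}\le1-u\le1/4)}{(1-u)\sqrt{n\log n}} .
\]
Lemma~\ref{lem:hell} gives $H^2\le\int q(u)^2(1-u)\,du\le1/n$. For large $n$ we have $q\le1/2$ and $\int q\asymp\sqrt{(\log n)/n}$. Bounded $n$ is covered because the minimax risk is nonincreasing in $n$.

Next let $r>0$. Take $S=U+rV/2$, $h=(r/n)^{1/3}/4$ and $q(u)=\frac12\ind(u>1-h)$. To define $G$, draw $U$ uniformly from $(1-h,1)$ with probability $r$, and uniformly from $(0,1)$ otherwise. Then generate $(S,Y^1)$ from $U$ as in the first group. The density of $S$ is at most $2$, so both laws are in $\cP(\sigma,r)$.

The measure $N_z$ vanishes for $z\le1-h$. For other $z$ its density in $U$ is at most $1$ and is supported in $(1-h,1)$, where the density under $G$ is at least $r/h$. Thus $H^2\le h^3/r\le1/n$, while $\int q=h/2$. \qed

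\end{document}
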